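# Convexifying Neural Interpolation Without Sign Patterns: A Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Haupt compute the atomic norm of an infinitely wide leaky ReLU network by splitting its atomic set according to sign patterns. The atomic norm framework offers a general alternative, the theta body or sum-of-squares hierarchy, which needs only polynomial constraints on the atoms. We ask whether it can replace the splitting. When weights and biases are jointly constrained, the answer changes at input dimension three. For inputs in general position on a line or in the plane, a finite order of the hierarchy is exact. From dimension three on, for typical large samples, no order is exact, whichever finite system of valid polynomial constraints is supplied. The relative error at order $r$ is at least of order $r^{-4}$, and this also holds when only the weights are constrained. In contrast, jointly constrained binary classification is solved at a finite order in every dimension.

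## I. Introduction

Fitting data by an infinitely wide, single hidden layer network of least total variation is an atomic norm problem, with one atom for each neuron. To solve it one needs a finite description of the convex hull of the atoms. Kumar and Haupt [1] obtain one for leaky rectified linear units (ReLUs). They group the atoms by their pattern of signs on the data, observe that each group is convex, and give each group its own variables.

The framework they use [2] has its own recipe for such hulls. One writes down polynomial constraints satisfied by the atoms and forms a hierarchy of semidefinite relaxations, called theta bodies. Leaky ReLU atoms are cut out by simple quadratic constraints, so the recipe applies without listing any sign patterns. Is the splitting in [1] then only a convenience, or does it achieve something that the hierarchy cannot?

We show that the answer depends on the input dimension $d$.

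- For $d\ge3$ and typical large samples, the hierarchy is never exact, even if finitely many valid inequalities of any degree are added (Theorem 1). This holds for both constraint sets of [1].
- For $d\le2$, under the joint constraint, it is exact at a finite order (Theorem 2).
- For jointly constrained binary classification, a finite order suffices for every $d$ (Theorem 3).

### A. Problem Statement

Let $x_1,\dots,x_N\in\mathbb R^d$, $N\ge2$, be in *general position*: every set of at most $d+1$ of them is affinely independent. For a neuron $\theta=(w,b)$ write $\tilde x_i=(x_i,1)$ and $\ell_i(\theta)=\tilde x_i^T\theta$. Let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha t$ for $t<0$, where $\alpha\ne1$. The atom of $\theta$ is
$$a(\theta)=\big(\sigma(\ell_1(\theta)),\dots,\sigma(\ell_N(\theta))\big).$$
For $s\in\{\pm1\}^N$, let $h_i(s)=1$ if $s_i=1$ and $h_i(s)=\alpha$ otherwise. Then $a_i=h_i(s)\ell_i$ on the cone $K_s=\{\theta:s_i\ell_i(\theta)\ge0\ \forall i\}$.

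Both constraints in [1] have the form $\|P\theta\|\le1$, with the Euclidean norm. The *bounded weights* case is $P(w,b)=(w,0)$, and the *joint* case is $P=I$. The cost of interpolating labels $y\in\mathbb R^N$ is
$$\|y\|_{\mathcal A}=\inf\Big\{\|\mu\|_{TV}:\ y=\int_{\|P\theta\|\le1}a(\theta)\,d\mu(\theta)\Big\}.$$
Put $\Theta=\{\theta:\|P\theta\|=1\}$. By duality and homogeneity,
$$\|y\|_{\mathcal A}=\max_{u\in\mathcal U}u^Ty,\qquad \mathcal U=\{u:|u^Ta(\theta)|\le1\ \ \forall\theta\in\Theta\}.\tag{1}$$
The functions $\sigma(\ell_i)$ have kinks on distinct hyperplanes. They are therefore linearly independent, and $\mathcal U$ is compact.

A *description* is any finite set $\mathcal D\ni1$ of polynomials in $(\theta,z)\in\mathbb R^{d+1}\times\mathbb R^N$ that are nonnegative on
$$\Gamma=\{(\theta,a(\theta)):\theta\in\Theta\}.$$
An equation $f=0$ is included as the pair $\pm f$. A description may depend on the inputs in any way. Define
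$$\mathcal Q_r=\Big\{\sum_{f\in\mathcal D}S_f\,f:\ S_f\text{ is a sum of squares of polynomials of degree}\le r\Big\}.$$
The relaxation of order $r$ is the semidefinite program
$$\|y\|_r=\sup_{u\in\mathcal U_r}u^Ty,\qquad\mathcal U_r=\{u:1\pm u^Tz\in\mathcal Q_r\}\subseteq\mathcal U.\tag{2}$$
Its relative error
$$\varepsilon_r=\sup\{1-\|y\|_r:\|y\|_{\mathcal A}=1\}$$
is nonincreasing in $r$. Order $r$ is *exact* if $\varepsilon_r=0$. In that case (2), like the programs of [1], computes the interpolation cost for all labels.

## II. Related Works

Exact programs indexed by sign patterns appear in [1] and [3]. Semidefinite relaxations of the quadratic ReLU constraints are used for verification [4], [5] and for training infinitely wide networks [6]. Both [5] and [6] point to higher sum-of-squares orders as a way to tighten them. Tightness at order two has recently been shown for one-layer verification problems whose input-sharing graph is a matching [7]. We know of no earlier result that decides exactness for the atomic norm (1).

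The hierarchy itself is due to Lasserre [8] and to Gouveia, Parrilo and Thomas [9]. The closest negative results are those of Netzer, Plaumann and Schweighofer [10], for convex sets with a non-exposed face, and of Gouveia and Netzer [11]. They use first-order conditions along a segment in the set or at a singular point. Our obstruction is of second order, and in the joint case $\Gamma$ contains no segment. On the positive side, Kriel and Schweighofer [12] prove exactness under interior and curvature assumptions that $\Gamma$ does not meet.

Several of our techniques are borrowed. Degree lower bounds through Markov-type inequalities go back to Stengle [13], and shrinking a family of inequalities to a point is used by Scheiderer [14]. Our gluing argument adapts Scheiderer's local–global principle [15], as presented by Marshall [16]. We obtain uniform degrees by enlarging the coefficient ring, as in [12].

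## III. Main Results

### A. An Obstruction in Three or More Dimensions

Here $d\ge3$, and $P$ is either of the two projections. For three non-collinear points $x_1,x_2,x_3$, put
$$\zeta=\tilde x_1-\tfrac12(\tilde x_2+\tilde x_3),\qquad e=\frac{\zeta}{\|\zeta\|},\qquad m=\frac{|\ell_1|-\frac12|\ell_2|-\frac12|\ell_3|}{\|\zeta\|}.$$
Then $Pe=e$, and the triangle inequality gives
$$m(\theta)\le|e^T\theta|.\tag{3}$$
So $m\le1$ on $\Theta$, but for a thin triangle $m$ also takes values below $-1$. This asymmetry is what defeats the hierarchy.

Call a sum $\sum c_i|\ell_i|$ *balanced* if $\sum c_i\tilde x_i=0$. Since $\sigma(t)=\frac{1-\alpha}2|t|+\frac{1+\alpha}2t$, a balanced sum equals $u^Ta$ with $u=2c/(1-\alpha)$. On $\Theta$ it vanishes when $|b|\ge\max_i\|x_i\|$. Hence balanced sums depend continuously on their points and coefficients, uniformly on $\Theta$.

We say that $2d+7$ points form an *obstruction* if the following hold for some $\theta^*\in\Theta$, with $\nu=P\theta^*$.

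**(O1)** Three of the points, $x_1,x_2,x_3$, are non-collinear and satisfy $\ell_j(\theta^*)=0$. There are $\tau_1,\tau_2\in\Theta$ with
$$P\tau_1=e,\qquad\ell_j(\tau_1)>0\quad(j=1,2,3),\qquad m(\tau_2)<-1.$$

**(O2)** For each sign $\pm$, there are $d+2$ further points with $\pm\ell_i(\theta^*)>0$: one indexed by $i_\pm$, and $d+1$ affinely independent ones indexed by $I_\pm$. They carry weights $\lambda_i>0$ such that
$$\lambda_{i_\pm}\tilde x_{i_\pm}-\sum_{i\in I_\pm}\lambda_i\tilde x_i=\pm\tfrac12\nu,\tag{4}$$
and the balanced sum
$$F=\sum_\pm\Big(\lambda_{i_\pm}|\ell_{i_\pm}|-\sum_{i\in I_\pm}\lambda_i|\ell_i|\Big)\tag{5}$$
satisfies $\inf_\Theta F>-1$.

In the bounded weights case, every triangle that is obtuse at $x_1$ satisfies (O1).

**Lemma 1.** *Every open ball in $\mathbb R^d$ contains an obstruction. Conditions (O1) and (O2) persist under small changes of the points and of $\theta^*\in\Theta$ that preserve $\ell_j(\theta^*)=0$ for $j\le3$. In particular, obstructions form an open set.*

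*Proof.* Choose $\bar x\ne0$ in the ball and a short vector $v\ne0$ orthogonal to $\bar x$. Put $x_2=\bar x+v$, $x_3=\bar x-v$ and $x_1=(1+t)\bar x$, where $0<t\|\bar x\|<\|v\|$. Since $d\ge3$, some $\theta^*\in\Theta$ vanishes at these three points. Then (O1) holds with $\tau_1=(\bar x/\|\bar x\|,0)$ and $\tau_2=(v/\|v\|,0)$.

For small $\delta>0$ and $j=\pm1,\pm2$, write
$$\frac{\tilde x_1+j\delta\nu}{2\delta}=\omega_j\,(\xi_j,1).$$
Here $\omega_j>0$, and $\xi_j$ lies in the ball, on the side of the hyperplane of $\theta^*$ given by the sign of $j$. Take $x_{i_\pm}=\xi_{\pm2}$ with weight $\omega_{\pm2}$. Let $I_\pm$ index the vertices of a small simplex with centroid $\xi_{\pm1}$, each with weight $\omega_{\pm1}/(d+1)$. Then (4) holds. As the simplices shrink, $F$ converges uniformly on $\Theta$ to
$$\frac1{2\delta}\sum_\pm\big(|\ell_1\pm2\delta\nu^T\theta|-|\ell_1\pm\delta\nu^T\theta|\big),$$
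which is nonnegative by convexity. This gives (O2).

After a small perturbation, keep $\lambda_{i_\pm}$ and solve (4) for the other weights. They vary continuously, because the $\tilde x_i$ with $i\in I_\pm$ form a basis. Move $\tau_1$ along with $e$. All remaining conditions are strict inequalities. Finally, $\theta^*$ can be moved continuously with the triangle, since $\tilde x_1,\tilde x_2,\tilde x_3$ are independent. ∎

For the rest of this subsection, assume that the inputs contain an obstruction. By general position, no fourth input lies in the plane of the triangle. By Lemma 1 we may therefore choose $\theta^*$ with $\ell_i(\theta^*)\ne0$ for all $i\ge4$. Note that $\nu$ and $e$ are orthonormal, since $\nu^Te=\theta^{*T}e=0$.

**Lemma 2.** *For every sufficiently small $\eta>0$ there is $u\in\mathcal U$ such that*
$$u^Ta(\theta)=\cos\eta\;\nu^T\theta+\sin\eta\;m(\theta)\tag{6}$$
*whenever each $\ell_i(\theta)$, $i\ge4$, has the same sign as $\ell_i(\theta^*)$.*

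*Proof.* Change the weights on $I_\pm$ so that the right side of (4) becomes
$$v_\pm=\tfrac12(\pm\cos\eta\;\nu-\sin\eta\;e).$$
For small $\eta$ they stay positive. Let $F_\eta$ be the resulting sum (5). Then $G=F_\eta+\sin\eta\;m$ is balanced, so $G=u^Ta$ for some $u$. Under the stated sign condition $F_\eta=(v_+-v_-)^T\theta$, which gives (6).

By continuity, $G>-1$ on $\Theta$ for small $\eta$. The triangle inequality gives
$$F_\eta\le|v_+^T\theta|+|v_-^T\theta|=\max\{\cos\eta\,|\nu^T\theta|,\ \sin\eta\,|e^T\theta|\}.$$
With (3) and Cauchy–Schwarz, this yields $G\le\max\{1,2\sin\eta\}=1$ on $\Theta$. ∎

We next need to control a polynomial just beyond the end of an interval. We use Videnskii's inequality [17]: for each interval $J$ shorter than $2\pi$ there is $C_J$ such that
$$\max_J|T'|\le C_Jn^2\max_J|T|$$
for all real trigonometric polynomials $T$ of degree at most $n$.

**Lemma 3.** *Let $0<\delta<1$. Let $T$ be a trigonometric polynomial of degree at most $n$, with $T(0)=0$ and $0\le T(\phi)\le C_0(n^{-4}+\phi^2)$ on $[0,\delta]$. For $0<\eta\le\min\{n^{-2},\delta/2\}$,*
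$$\eta T'(0)\le2T(\eta)+Cn^2\eta^3,\qquad T(-\eta)\ge-2\eta T'(0)-Cn^2\eta^3,$$
*where $C$ depends only on $\delta$ and $C_0$.*

*Proof.* Let $V$ be the polynomial of degree $n-1$ with
$$V(\sin^2t)=\frac{\sin^2nt}{n^2\sin^2t}.$$
Then $V(0)=1$, and $0\le V(x)\le\min\{1,1/(n^2x)\}$ on $(0,1]$. Also $V(x)\ge1$ for $x\le0$, because $\sinh nt\ge n\sinh t$ for $t\ge0$.

The function $\tilde T(\phi)=T(\phi)V(\sin\phi)^2$ has degree at most $3n$ and satisfies $0\le\tilde T\le Cn^{-4}$ on $[0,\delta]$. Repeated use of Videnskii's inequality gives $|\tilde T^{(j)}(0)|\le C^{j+1}n^{2j-4}$. Summing the Taylor series, we find a constant $q$ such that
$$\tilde T(\phi)=T'(0)\phi+q\phi^2+O(n^2|\phi|^3)\qquad(|\phi|\le2n^{-2}).$$
Up to errors $O(n^2\eta^3)$, therefore,
$$2\eta T'(0)=4\tilde T(\eta)-\tilde T(2\eta),\qquad\tilde T(-\eta)=\tilde T(\eta)-2\eta T'(0).$$
The first claim follows from $0\le\tilde T\le T$ on $[0,\delta]$. The second follows from $\tilde T(\eta)\ge0$, $T'(0)\ge0$ and $V(-\sin\eta)\ge1$. ∎

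The main step is to follow one piece of the atomic set slightly past its boundary. A certificate of low degree remains almost nonnegative there, while the inequality it certifies is violated.

**Proposition 1.** *There is $c>0$, depending only on the inputs and $P$, with the following property. For every $\alpha\neq1$, every description and all sufficiently large $r$, some $u\in\mathcal U$ satisfies*
$$1+cr^{-4}-u^Tz\notin\mathcal Q_r.$$

*Proof.* We have $\nu^T\tau_1=0$ and $m(\pm\tau_1)=1$. Replacing $\tau_2$ by $\tau_2-(\nu^T\tau_2)\theta^*$ preserves $m(\tau_2)$ and does not increase $\|P\tau_2\|$. That norm stays positive, since $m$ vanishes on $\ker P$. After normalizing, we may thus assume $\nu^T\tau_2=0$ and $m(\tau_2)=-\kappa$ with $\kappa>1$.

For $\tau\in\Theta\cap\nu^\perp$, the curve $\theta(\phi)=\cos\phi\;\theta^*+\sin\phi\;\tau$ lies in $\Theta$. For small $\phi\ge0$ it stays in one cone $K_s$. Keeping this $s$ fixed, define for *all* real $\phi$
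$$\gamma_\tau(\phi)=\big(\theta(\phi),\ (h_i(s)\,\ell_i(\theta(\phi)))_{i\le N}\big).$$
Each such curve starts at $\gamma^*=(\theta^*,a(\theta^*))$. Choose $\delta\in(0,1)$ so that, for $\tau\in\{\tau_1,-\tau_1,\tau_2\}$, no $\ell_i(\theta(\phi))$ with $i\ge4$ vanishes on $[0,\delta]$. These three curves then lie in $\Gamma$ for $\phi\in[0,\delta]$.

Let $c_1\in(0,1)$ be a constant to be fixed later, and set
$$n=3r,\qquad\eta=c_1n^{-2},\qquad\Delta=n^2\eta^3=c_1\eta^2.$$
Take $u$ from Lemma 2. Along each of the three curves,
$$u^Tz=\cos\eta\cos\phi+m(\tau)\sin\eta\sin\phi.\tag{7}$$
This holds on $[0,\delta]$ by (6). It then holds for all $\phi$, since both sides are trigonometric polynomials.

Suppose that $1+\Delta-u^Tz\in\mathcal Q_r$. Split a certificate as
$$1+\Delta-u^Tz=A+B,\qquad A=\sum_{f(\gamma^*)>0}S_ff,\qquad B=\sum_{f(\gamma^*)=0}S_ff.\tag{8}$$
Both parts are nonnegative on $\Gamma$, and $B(\gamma^*)=0$. For large $r$ they have degree at most $n$. Because $\mathcal D$ is finite, $A\ge0$ on a neighborhood of $\gamma^*$ in the ambient space that does not depend on $r$.

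Below, constants $C$ are independent of $r$, $c_1$, $\alpha$ and $\mathcal D$. Put $T_\tau=B\circ\gamma_\tau$. By (7) and (8), the three functions $T_{\tau_1},T_{-\tau_1},T_{\tau_2}$ satisfy the hypotheses of Lemma 3 with $C_0=2+\kappa$. For $\tau=\pm\tau_1$, expression (7) equals $1$ at $\phi=\eta$, so $T_{\pm\tau_1}(\eta)\le\Delta$. Lemma 3 gives
$$\eta\,T'_{\pm\tau_1}(0)\le C\Delta.\tag{9}$$

We transfer this bound to $\tau_2$. By the chain rule there are a vector $v$ and scalars $\beta_j$ such that
$$T_\tau'(0)=v^T\tau+\sum_{j=1}^3\beta_j|\ell_j(\tau)|\qquad(\tau\in\Theta\cap\nu^\perp).$$
This is nonnegative, because $B\ge0$ on $\Gamma$ and $B(\gamma^*)=0$. By homogeneity and continuity, the right side is nonnegative on all of $\nu^\perp$. Adding its values at $\tau$ and $-\tau$ shows that $\sum\beta_j|\ell_j|\ge0$ there. The three forms vanish at $\theta^*$, so they remain independent on the complementary subspace $\nu^\perp$. Hence every $\beta_j\ge0$. Since $\ell_j(\tau_1)>0$,
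$$T'_{\tau_2}(0)\le T'_{\tau_2}(0)+T'_{-\tau_2}(0)=2\sum_j\beta_j|\ell_j(\tau_2)|\le C\big(T'_{\tau_1}(0)+T'_{-\tau_1}(0)\big).$$
By (9) and Lemma 3, $T_{\tau_2}(-\eta)\ge-C\Delta$.

Now evaluate (8) at $\gamma_{\tau_2}(-\eta)$. For large $r$ we have $A\ge0$ there, and (7) gives $u^Tz=1+(\kappa-1)\sin^2\eta$. Therefore
$$(\kappa-1)\sin^2\eta\le(C+1)\Delta=(C+1)c_1\eta^2.$$
This is false if $c_1$ is small enough. The claim follows with $c=c_1^3/81$. ∎

**Theorem 1.** *Let $d\ge3$, with either bounded weights or the joint constraint. If the inputs contain an obstruction, there is $c'>0$ such that, for every $\alpha\ne1$ and every description,*
$$\liminf_{r\to\infty}r^4\varepsilon_r\ge c'.$$
*In particular, no order is exact.*

*If the inputs are drawn independently from a density that is positive on some ball, this conclusion holds with probability at least $1-(1-p)^{\lfloor N/(2d+7)\rfloor}$, where $p>0$ does not depend on $N$.*

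*Proof.* Comparing the support functions (1) and (2) gives $(1-\varepsilon_r)\mathcal U\subseteq\overline{\mathcal U_r}$. Since $\mathcal U_r$ is convex and symmetric, it contains $t\,\overline{\mathcal U_r}$ for $0\le t<1$. For large $r$, Proposition 1 gives $u\in\mathcal U$ with $u/(1+cr^{-4})\notin\mathcal U_r$. Hence $1-\varepsilon_r\le1/(1+cr^{-4})$, which proves the bound. As $\varepsilon_r$ is nonincreasing, it is never zero.

Random inputs are almost surely in general position. By Lemma 1, disjoint blocks of $2d+7$ inputs are obstructions independently, each with some probability $p>0$. ∎

Theorem 1 covers descriptions in $z$ alone, and descriptions of the full symmetric atomic set of [1], since these are valid on $\Gamma$. The proof needs the identity (8) only on $\Gamma$, from which it extends along the three curves. Working modulo all polynomial equations of $\Gamma$ therefore does not help either.

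### B. Exactness in the Plane Under Constrained Weights and Biases

From now on $P=I$. The linear forms
$$p_i^+=\frac{z_i-\alpha\ell_i}{1-\alpha},\qquad p_i^-=\frac{z_i-\ell_i}{1-\alpha}$$
equal the positive and negative parts of $\ell_i$ on $\Gamma$. The *standard description* consists of
$$\|\theta\|^2=1,\qquad p_i^+p_i^-=0,\qquad p_i^\pm\ge0,\qquad p_i^\pm p_j^\pm\ge0,\tag{10}$$
with all choices of indices and signs. Its solution set is $\Gamma$.

In the plane, at most two of the $\ell_i$ vanish at any $\theta\in\Theta$. We first show that two kinks cause no difficulty.

**Lemma 4.** *Suppose that $G(\theta)=v^T\theta+c_1|\ell_1|+c_2|\ell_2|$ satisfies $G(\theta)\le\|\theta\|$ for all $\theta$. Then, modulo the equations in (10), $1-G$ is a sum of squares of affine functions plus a nonnegative combination of the $p_j^\pm$ and the products $p_1^\pm p_2^\pm$. The coefficients can be kept bounded when $v,c_1,c_2$ are bounded.*

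*Proof.* Write $\theta=\tau+\theta'$, with $\tau\in E=\operatorname{span}(\tilde x_1,\tilde x_2)$ and $\theta'\perp E$. Then $G=G_E(\tau)+v'^T\theta'$ with $v'\perp E$ and $\|v'\|\le1$. Put $\rho=(1-\|v'\|^2)^{1/2}$. For a unit vector $\tau$ with $G_E(\tau)>0$, testing the hypothesis at $G_E(\tau)\tau+v'$ gives $G_E(\tau)\le\rho$. So $G_E\le\rho\|\cdot\|$ on $E$.

The lines $\ell_1=0$ and $\ell_2=0$ cut $E$ into four sectors. Let $e_1,\dots,e_4$ be their unit boundary vectors in cyclic order, and let $\phi_j$ be the angle between $e_j$ and $e_{j+1}$. Thus $\phi_j+\phi_{j+1}=\pi$. We claim that there is a function $\psi$, linear on each sector, with
$$G_E\le\rho\psi,\qquad|\psi(\tau)|\le\|\tau\|.\tag{11}$$

Consider a sectorwise linear function with values $\cos t_j$ at $e_j$, where $t_j\in[0,\pi]$. On sector $j$ it is at most the norm if and only if
$$t_j+t_{j+1}\ge\phi_j.\tag{12}$$
Indeed, equality in (12) gives the inner product with a unit vector in that sector, and the function is monotone in its two boundary values. Applying this to the negative of the function, it is at least $-\|\cdot\|$ on sector $j$ if and only if
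$$t_j+t_{j+1}\le2\pi-\phi_j.\tag{13}$$

If $\rho=0$, take $\psi=0$. Otherwise start from $t_j=\arccos\max\{-1,G_E(e_j)/\rho\}$, which satisfy (12). Decrease the $t_j$ one at a time, as far as (12) and $t_j\ge0$ allow. Each $t_j$ is then zero or occurs in a tight inequality. If inequality $j$ is tight, (13) is immediate. If it is not, both $t_j$ and $t_{j+1}$ are at most $\pi-\phi_j$, and (13) holds again. This proves (11).

Modulo $\|\theta\|^2=1$,
$$2(1-G)=\|\theta'-v'\|^2+(\rho-\psi)^2+2(\rho\psi-G_E)+(\|\tau\|^2-\psi^2).$$
Let $q_j$ be the one of $p_1^\pm,p_2^\pm$ that is positive at $e_j$. Sectorwise linear functions are linear combinations of the $q_j$, and the third term has nonnegative coefficients.

Modulo $q_jq_{j+2}=0$, the last term is $\sum_j a_j^2q_j^2+2\sum_jb_jq_jq_{j+1}$ with $a_j\ge0$. Its nonnegativity on sector $j$ gives $b_j\ge-a_ja_{j+1}$. It equals
$$\Big(\sum_j(-1)^ja_jq_j\Big)^2+2\sum_j(b_j+a_ja_{j+1})q_jq_{j+1},$$
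which is the usual argument for bipartite graphs (cf. [18]). Boundedness of the coefficients follows from (11). ∎

We now glue local certificates while keeping their degree bounded. Let $R$ be the ring of bounded real sequences, where two sequences are identified if they eventually agree. In $R$, nonnegative sequences are squares, and sequences with a nonzero limit are units.

Put $\mathcal B=R[\theta,z]$. Let $M$ be the set of sums $\sum S_ff$ over the standard description, with each $S_f$ a sum of squares in $\mathcal B$. If a sequence of polynomials belongs to $M$, then all but finitely many of its terms lie in a single $\mathcal Q_r$. We need the following fact.

**(P)** *If $(g_k)\in\mathcal B$ and $g_k\ge c>0$ on $\Gamma$ for all $k$, then $(g_k)\in M$.*

Putinar's theorem [19] states that if $L-\|\theta\|^2-\|z\|^2\in\bigcup_r\mathcal Q_r$ for some $L$, then this union contains every polynomial that is positive on the solution set. Its hypothesis holds here, because $\|\theta\|^2=1$ and $(p_i^+)^2+(p_i^-)^2=\ell_i^2$ modulo the equations. The $g_k$ lie in a compact set of positive polynomials of bounded degree, hence in the convex hull of finitely many positive polynomials. This proves (P).

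Let $u_k\to u$ in $\mathcal U$. Call $\theta^\circ\in\Theta$ a *contact point* if $u^Ta(\theta^\circ)=1$. For a contact point, let $Z=\{i:\ell_i(\theta^\circ)=0\}$ and choose $s$ with $\theta^\circ\in K_s$. By general position, $|Z|\le d$ and the forms $\ell_i$, $i\in Z$, are independent. The *local models* at $\theta^\circ$ are
$$G_k=\sum_{i\notin Z}u_{k,i}h_i(s)\ell_i+\sum_{i\in Z}u_{k,i}z_i.$$
We also view them as functions of $\theta$ by setting $z=a(\theta)$. They then agree with $u_k^Ta$ on a fixed neighborhood of $\theta^\circ$.

Their limit $G$ satisfies $1+tG(\theta)=G(\theta^\circ+t\theta)\le\|\theta^\circ+t\theta\|$ for small $t>0$. Letting $t\to0$ gives
$$G(\theta)\le\theta^{\circ T}\theta\qquad\text{for all }\theta.\tag{14}$$

**Proposition 2.** *Let $d$ be arbitrary and $u_k\to u$ in $\mathcal U$. If $(1-G_k)\in M$ at every contact point, then $g=(1-u_k^Tz)\in M$.*

*Proof.* For $s\in\{\pm1\}^N$, put $v_{s,k}=\sum_iu_{k,i}h_i(s)\tilde x_i$, and let $c_{s,k}$ be its projection onto $K_s$. Then
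$$c_{s,k}-v_{s,k}=\sum_i\lambda_{s,i,k}\,s_i\tilde x_i,\qquad\lambda_{s,i,k}\ge0.$$
The multipliers can be taken bounded in $k$, by using linearly independent generators. Also
$$\|c_{s,k}\|^2=u_k^Ta(c_{s,k})\le\|c_{s,k}\|.$$
The sequence $c_s=(c_{s,k})$ converges. If its limit has norm one, that limit is a contact point. Conversely, a contact point in $K_s$ must equal this limit, so there are finitely many contact points.

Modulo $\|\theta\|^2-1$ and the $p_i^{-s_i}$, we have $z_i=h_i(s)\ell_i$ and
$$2g=\|\theta-c_s\|^2+(1-\|c_s\|^2)+2\sum_i\lambda_{s,i}\,p_i^{s_i}.\tag{15}$$
Every summand on the right belongs to $M$.

At a contact point with pattern $s$, the product $\Pi=\prod_{i\notin Z}p_i^{s_i}$ is positive. Moreover $\Pi g=\Pi\cdot(1-G_k)$ modulo the equations in (10). Let $\beta$ be the sum of the squares $\Pi^2$ over all contact points. Then $\beta g\in M$, and $\beta$ is positive at each contact point.

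Put $M'=M+g^2\mathcal B$. The set $I=M'\cap(-M')$ is an ideal, since every element of $\mathcal B$ is a difference of squares. We claim that $\beta$ is invertible modulo $I$.

Suppose not. Choose a maximal ideal $\mathfrak m$ containing $I$ and $\beta$, and a prime $\mathfrak p\subseteq\mathfrak m$ that is minimal over $I$. It has the standard property [16] that
$$f_1,f_2\in M',\quad f_1+f_2\in\mathfrak p\quad\Longrightarrow\quad f_1\in\mathfrak p.\tag{16}$$
To see this, note that minimality gives $t\notin\mathfrak p$ and an odd $n$ with $t^2(f_1+f_2)^n\in I$. Every term of the binomial expansion lies in $M'$, so $t^2f_1^n\in I$.

The prime $\mathfrak p$ contains $g$ and $\|\theta\|^2-1$. It also contains each $p_i^+p_i^-$, and so contains all the $p_i^{-s_i}$ for some $s$. By (15) and (16), it contains $1-\|c_s\|^2$ and the coordinates of $\theta-c_s$. There are two cases.

- If the limit of $c_s$ has norm less than one, then $1-\|c_s\|^2$ is a unit lying in $\mathfrak p$, which is impossible.
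- Otherwise the limit is a contact point. Modulo $\mathfrak p$, the polynomial $\beta$ equals the sequence $\beta(c_{s,k},a(c_{s,k}))$, which has a positive limit and is a unit. This contradicts $\beta\in\mathfrak m$.

This proves the claim.

Choose $\chi$ with $\chi\beta\equiv1$ modulo $I$. Then $g\equiv\chi^2\beta\cdot\beta g\in M$, so $g\in M'$. Write $g=f+qg^2$ with $f\in M$ and $q\in\mathcal B$. By (P), $q+L\in M$ for some constant $L>0$, and thus $g+Lg^2\in M$.

For an integer $n>L$, define the polynomial $W$ by
$$1=(1-x/2)^{2n}(1+Lx)+xW(x).$$
It is positive on $[0,2]$, because $W(0)=n-L$ and the first term is at most $e^{(L-n)x}$ there. Since $0\le1-u_k^Tz\le2$ on $\Gamma$, (P) gives $W(g)\in M$. Hence
$$g=(1-g/2)^{2n}(g+Lg^2)+g^2W(g)\in M.\qquad∎$$

**Theorem 2.** *Let $d\le2$, with the joint constraint. For all inputs in general position and every $\alpha\ne1$, the standard description satisfies $\mathcal U_r=\mathcal U$ for some finite $r$. That order is exact.*

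*Proof.* Suppose not. As $\mathcal U$ is symmetric and compact, there are $u_k\to u$ in $\mathcal U$ with $1-u_k^Tz\notin\mathcal Q_k$.

Fix a contact point $\theta^\circ$. On a fixed neighborhood of it in $\Theta$ we have $G_k=u_k^Ta\le1$. Outside that neighborhood, $G_k\le1$ for large $k$, by (14) and uniform convergence. So $G_k(\theta)\le\|\theta\|$ everywhere. Since $|Z|\le2$, Lemma 4 applies, with zero coefficients added if $|Z|<2$. It gives $(1-G_k)\in M$.

By Proposition 2, all but finitely many of the $1-u_k^Tz$ lie in one $\mathcal Q_r$, a contradiction. ∎

Theorems 1 and 2 settle the joint case: *every data set in general position in $\mathbb R^d$ admits an exact relaxation (2) if and only if $d\le2$.*

## IV. An Extension to Binary Classification

For $y\in\{\pm1\}^N$, the jointly constrained classification problem of [1] is
$$\min\{\|z\|_{\mathcal A}:y_iz_i\ge1\ \ \forall i\}.\tag{17}$$
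The inequality that escapes order $r$ in Proposition 1 changes with $r$. The next result shows that it must change, and that classification is therefore unaffected.

**Theorem 3.** *Consider the joint constraint and the standard description, with inputs in general position in any dimension. Then $\mathcal U=\bigcup_r\mathcal U_r$. Consequently:*

1. *each $y\in\mathbb R^N$ satisfies $\|y\|_r=\|y\|_{\mathcal A}$ for some finite $r$;*
2. *there is one finite $r$ such that replacing $\|\cdot\|_{\mathcal A}$ by $\|\cdot\|_r$ preserves the value of (17) for all $2^N$ labelings.*

*Proof.* Let $u\in\mathcal U$ and take the constant sequence $u_k=u$. At a contact point, $\theta^{\circ T}\theta-G$ is nonnegative by (14). It is a linear function plus a combination of the $|\ell_i|$, $i\in Z$. The linear part must vanish on the common kernel of these independent forms. So the whole function is a combination of the $p_i^\pm$, $i\in Z$, and its coefficients are nonnegative. Modulo $\|\theta\|^2=1$,
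$$1-G=\tfrac12\|\theta-\theta^\circ\|^2+(\theta^{\circ T}\theta-G)\in M.$$
Proposition 2, applied to $u$ and to $-u$, gives $u\in\mathcal U_r$ for some $r$.

The first consequence follows because the maximum in (1) is attained. For the second, let $v^*>0$ be the value of (17). Separating its feasible set from $\{z:\|z\|_{\mathcal A}<v^*\}$ gives $u\in\mathcal U$ with $u^Tz\ge v^*$ for every feasible $z$. Once $u\in\mathcal U_r$, the relaxed value is $v^*$. Take the largest such $r$ over the finitely many labelings. ∎

## V. Conclusions and Future Directions

From dimension three on, splitting by sign pattern gives something that no finite list of polynomial constraints on the neuron and its activations can give through the hierarchy. For the data sets of Theorem 1 under the joint constraint, every label vector is handled at some finite order, but no order handles them all. The splitting in [1] handles them all with one second-order cone program.

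Three questions remain open. We have not decided the bounded weights case in the plane, where contact points can fill whole segments and Proposition 2 does not apply. The orders in Theorems 2 and 3 come from nonconstructive arguments, and we have no explicit bound on them. Finally, we do not know whether any description attains the rate $r^{-4}$.
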